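\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}

\title{Finding and Certifying an Exact Nash Equilibrium\\
of a Random Game with $2n+o(n)$ Payoff Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When payoffs come from a simulator, the cost of solving a game is the number of cells
evaluated. The usual economy is to look for an equilibrium with small supports and evaluate
only the deviations from it. We ask whether such equilibria really are the cheap ones, in an
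$n\times n$ general-sum game with independent uniform payoffs, where no cell can be predicted
from the others. They are not. Finding an equilibrium with supports of size
$o(\log n/\log\log n)$ takes $n^{2-o(1)}$ queries, yet an exact equilibrium can be found and
certified with $2n+o(n)$ queries in expectation. The constant is optimal, since every
certificate has at least $2n-1$ cells. The equilibrium we find is almost pure. We prove that
a cell with high payoffs for both players can almost always be turned into an exact
equilibrium by adding $\Theta(\log n/\log\log n)$ strategies of tiny probability, and these
need to be evaluated against very few opponents. With a different parameter the same
algorithm runs in $o(n^2)$ time, less than it takes to read the game.
\end{abstract}

\section{Introduction}

An analyst who studies a defender and an attacker through a simulator learns their game one
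cell at a time. A cell pairs one policy of each player and is expensive to evaluate, while
computing with cells already evaluated is comparatively cheap. With $n$ policies per side
there are $n^2$ cells, and in the worst case an exact Nash equilibrium requires all of
them~\cite{fggs}.

Lanier, Farmer and Vorobeychik~\cite{lfv} lower this cost by predicting most cells with a
surrogate model, and they give two ways to check the profile that results. The first is
\emph{coverage}: evaluate every strategy against the opponent's support. For supports of sizes
$s_D$ and $s_A$ this takes $B^\ast=ns_A+ns_D-s_Ds_A$ cells. The second is an
\emph{optimistic certificate}: give each unevaluated cell the largest possible payoff and
measure how much a deviation could then gain. They treat $B^\ast$ as the price of a game, so
that small supports are cheap. They use optimism only after solving, having observed that a
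solver guided by it buys $90\%$ or more of the matrix.

The two checks treat rarely played strategies differently. Coverage pays in full for each
strategy in the support, however small its probability. The certificate loses only in
proportion to that probability when it leaves the strategy's cells unevaluated. This raises a
question. Among the many equilibria of a typical game, which is the cheapest to find and
certify, and is it one with small supports?

We answer this for games with independent uniform payoffs. A surrogate has nothing to learn
in such a game, so any saving has to come from the choice of equilibrium. We make three
contributions, whose query bounds are collected in Table~\ref{tab:main}.

\begin{enumerate}[leftmargin=1.6em,itemsep=2pt]
\item \textbf{Exact equilibria near pure profiles.} A cell with high payoffs for both players
usually admits many profitable deviations. We show that with high probability a tiny amount
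of mixing removes all of them (Theorem~\ref{thm:repair}). A pure equilibrium is missing with
probability about $1/e$, but for every $g(n)\to\infty$ there is almost always an exact
equilibrium in which each player puts mass at least $1-g(n)/n$ on one strategy
(Corollary~\ref{cor:pure}).
\item \textbf{An algorithm with the optimal budget.} We find and certify an exact equilibrium
with $2n+o(n)$ queries in expectation (Theorem~\ref{thm:budget}). To first order this is the
cost of checking one given pure profile. Another setting of the algorithm's parameter takes
$n^2\exp(-\Omega(\sqrt{\log n\log\log n}))$ time in total (Corollary~\ref{cor:time}).
\item \textbf{Lower bounds.} Equilibria with supports of smaller order than ours cost
$n^{2-o(1)}$ queries (Theorem~\ref{thm:small}). As a consequence, the best method based on
coverage costs $\Theta(\log n/\log\log n)$ times as much as the best method based on optimism
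(Corollary~\ref{cor:coverage}). Giving up the certificate saves at most a constant factor
(Theorem~\ref{thm:linear}).
\end{enumerate}

\begin{table}[t]
\centering\small
\caption{Queries needed for an exact equilibrium of a random $n\times n$ game. The first row
is an expectation. The others are for a fixed success probability in $(0,1)$.}
\label{tab:main}
\begin{tabular}{@{}ll@{}}
\toprule
Requirement on the output & Queries\\
\midrule
Passes the optimistic certificate & $(2+o(1))\,n$\\
None & $\Theta(n)$\\
All $B^\ast$ deviation cells evaluated & $\Theta(n\log n/\log\log n)$\\
Supports of size $o(\log n/\log\log n)$ & at least $n^{2-o(1)}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

Known results on payoff queries mostly concern the worst case. Exact equilibria need $n^2$
queries deterministically~\cite{fggs} and $\Omega(n^2)$ with randomisation~\cite{fs}. In
general-sum games even a small constant accuracy needs $n^{2-o(1)}$~\cite{gr}. Small supports
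do help in zero-sum games, where Maiti et al.~\cite{mbjr} find all equilibria with
$\widetilde O(nd^5)$ queries when these involve at most $d$ strategies per player.
Minimum-regret-first search~\cite{jvw} confirms a pure equilibrium from the $2n-1$ cells in
its row and column, but has to locate one first. Zhang and Sandholm~\cite{zs} study
certificates that leave most of a large game unexplored. We use the matrix form
in~\cite{lfv}.

A random game has a pure equilibrium with probability tending to $1-1/e$~\cite{ggn}. The work
closest to ours is that of B\'ar\'any, Vempala and Vetta~\cite{bvv}. They show that Gaussian
and uniform random games have an equilibrium with supports of size two with high probability,
which gives an $O(n^3\log\log n)$-time algorithm. Collevecchio et al.~\cite{clvz} obtain
expected polynomial time for most random win-lose games. Both algorithms read the whole
matrix. We know of no earlier $o(n^2)$ bound, on either queries or time, for finding an exact
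equilibrium of a uniform random game with high probability.

Several of our tools are borrowed. The view of best-response sets as facets of a random
polytope, and its combination with the second moment method, come from~\cite{bvv}. Counting
solutions by integrating a determinant is standard both for equilibria~\cite{bw,mb} and for
facets~\cite{aw}. Our lower bounds use a crude form of cap covering~\cite{bl}. The new steps
are to anchor the equilibria at a prescribed cell, to control their second moment when the
support grows with $n$, and to use the anchor to avoid queries.

\section{Method}

\subsection{Preliminaries and problem statement}
\label{sec:prelim}

The defender picks a row $i$ and the attacker a column $j$, each from $n$ options, and they
receive $D_{ij},A_{ij}\in[0,1]$. We work with the losses $X_{ij}=1-D_{ij}$ and
$Y_{ij}=1-A_{ij}$. In the \emph{random game} all $2n^2$ losses are independent and uniform on
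$[0,1]$. A query reveals both payoffs of one cell exactly. Logarithms are natural.

Let $X^{\mathrm{opt}}$ and $Y^{\mathrm{opt}}$ agree with $X$ and $Y$ on queried cells and be
zero elsewhere. A mixed profile $(p,q)$ is \emph{certified} if every cell of
$\mathrm{supp}(p)\times\mathrm{supp}(q)$ has been queried and
\[
(X^{\mathrm{opt}}q)_i\ge p^\top Xq\quad\text{for all }i,\qquad
(p^\top Y^{\mathrm{opt}})_j\ge p^\top Yq\quad\text{for all }j .
\]
This says that the certificate of~\cite[Corollary~1]{lfv}, without noise or solver error,
equals zero. A certified profile is an exact Nash equilibrium whatever the unqueried cells
contain. The problem is to produce one with as few queries as possible.

\begin{proposition}[Size of a certificate]
\label{prop:cert}
In the random game, almost surely, no profile can be certified by fewer than $2n-1$ cells.
\end{proposition}

\begin{proof}
Almost surely all losses are positive. Each row outside $\mathrm{supp}(p)$ then needs a
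queried cell in a column of $\mathrm{supp}(q)$, and symmetrically for columns. Together with
the support block this makes $s_Ds_A+(n-s_D)+(n-s_A)\ge2n-1$ distinct cells.
\end{proof}

\subsection{The seed-and-repair algorithm}
\label{sec:alg}

The algorithm looks for a cell that is good for both players, reads its row and column, and
then searches among the near-best responses for a small correction. It has one parameter, a
large integer $k\le\sqrt n$. Let $s$ be the least integer with $s^s\ge k^6$, and define
$\phi$, $\lambda$ and $\theta$ by
\[
\phi=\frac sk=\frac{s^s}{s!\,\lambda^s},\qquad \theta=\frac8\lambda .
\]
In statements about $k$, asymptotics are as $k\to\infty$, uniformly in everything else. We have
$s\sim6\log k/\log\log k$, and hence
\begin{equation}
\label{eq:scales}
e^{O(s)}=k^{o(1)},\qquad s^s=k^{6+o(1)},\qquad \theta^s=k^{-1+o(1)},\qquad
\lambda=s^{1/6+o(1)} .
\end{equation}

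First, we say which cells are good. Given a cell, label its row and its column $0$, and put
$\xi_i=\frac n{2k}X_{i0}$ and $\eta_j=\frac n{2k}Y_{0j}$. The cell is a \emph{seed} if
$\xi_0,\eta_0\in[3,s/4]$. A seed is \emph{regular} if the following conditions hold, together
with their analogues for the $\eta_j$.
\begin{enumerate}[label=(R\arabic*),itemsep=0pt]
\item At least $3k$ rows $i\ne0$ have $\xi_i\le2$.
\item At most $4ks$ rows $i\ne0$ have $\xi_i\le s$.
\item $\sum_{i\ne0}e^{-\xi_i}\le4k$.
\end{enumerate}

Second, we describe the correction. Let $S$ be a set of $s$ rows with $\xi_i\le2$, let $T$ be
a set of $s$ columns with $\eta_j\le2$, and write $S_0=S\cup\{0\}$ and $T_0=T\cup\{0\}$. A
positive vector $w\in\R^{T_0}$ stands for the attacker mixture $q$ that is proportional to
$\frac n{2k}w_0$ on column $0$ and to $w_j$ on $j\in T$. The loss of row $i$ against $q$ is
proportional to
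\[
\ell_i(w)=w_0\xi_i+\sum_{j\in T}w_jX_{ij}.
\]
We only use weights in the set
\[
W=\Bigl\{w:\ 1\le w_0\le2,\quad \lambda/2\le w_j\le2\lambda\ \ (j\in T),\quad
\lambda^s\le\prod_{j\in T}w_j\le2\lambda^s\Bigr\}.
\]
Let $\Xi$ be the $S_0\times T_0$ matrix with $\Xi_{i0}=\xi_i$ and $\Xi_{ij}=X_{ij}$ for
$j\in T$. Let $\cB(S,T)$ be the event that $\Xi$ is invertible, that $w=s\,\Xi^{-1}\one$ lies
in $W$, and that
\begin{equation}
\label{eq:norm}
\sum_{j\in T}(w_jX_{ij})^2\le8s\qquad\text{for all }i\in S_0 .
\end{equation}
On this event $\ell_i(w)=s$ for all $i\in S_0$. Let $\cE(S,T)$ be the event that $\cB(S,T)$
holds and $\ell_i(w)>s$ for every row $i\notin S_0$ of the game. Then $S_0$ is the set of best
responses to $q$. Call $(S,T)$ a \emph{repair} if both $\cE(S,T)$ and its mirror image hold,
where the mirror image exchanges rows with columns and $(X,\xi)$ with $(Y,\eta)$. A repair
gives a Nash equilibrium $(p,q)$ with supports $S_0$ and $T_0$, and for large $k$
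\begin{equation}
\label{eq:mass}
1-p_0,\ 1-q_0\ \le\ 4\lambda sk/n\ \le\ s^2k/n .
\end{equation}

\begin{algorithm}[t]
\caption{Seed and repair}
\label{alg:main}
\begin{algorithmic}[1]
\State Query cells in a fixed order until one is a seed. If none is, go to line 6.
\State Query the seed's row and column. If (R1) or (R2) fails for a player, go to line 6.
\State Split the first $3k$ rows with $\xi_i\le2$ into sets $I_1,I_2,I_3$ of size $k$, in
index order. Form column sets $J_1,J_2,J_3$ in the same way.
\State Query each $(i,j)$ with $\xi_i\le s$ and $j\in J_1\cup J_2\cup J_3$, and each $(i,j)$
with $\eta_j\le s$ and $i\in I_1\cup I_2\cup I_3$.
\State For $m=1,2,3$, test all $s$-sets $S\subset I_m$, $T\subset J_m$. Return the equilibrium
of the first repair.
\State If nothing was returned, query all cells and return any equilibrium.
\end{algorithmic}
\end{algorithm}

Finally, Algorithm~\ref{alg:main} searches for a repair. The search in line~5 needs no further
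queries. A row with $\xi_i\le s$ is known in every column of $T_0$. A row with $\xi_i>s$ has
$\ell_i(w)\ge w_0\xi_i>s$ even if all its unqueried losses are zero. The same holds for
columns, so the output is certified on every input.

\section{Theory: Equilibria Near a Pure Profile}

It remains to show that repairs exist. Each $T$ makes about $k^2$ sets $S_0$ into
best-response sets, and each $S$ does the same for about $k^2$ sets $T_0$. The two players'
payoffs are independent, so about $k^4$ pairs should match. We confirm this with a second
moment argument. The theorems are proved where they are stated, and the lemmas in the appendix.

\subsection{Counting repairs}

Fix the numbers $\xi_i$ and $\eta_j$ of a regular seed, a set $I$ of $k$ rows with
$\xi_i\le2$, and a set $J$ of $k$ columns with $\eta_j\le2$. In this subsection probabilities
are over the remaining losses, $X_{ij}$ for $j\ne0$ and $Y_{ij}$ for $i\ne0$, which are
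independent and uniform. The sets $S,S'\subset I$ and $T,T'\subset J$ have size $s$. Define
\[
\Sigma(a,b)=\sum_{S,S':\,|S\cap S'|=a}\Pr\bigl[\cE(S,T)\cap\cE(S',T')\bigr],
\qquad\text{where }|T\cap T'|=b .
\]
The columns of $X$ in $J$ are exchangeable, so each term depends on $T,T'$ only through $b$.

\begin{lemma}[First moment]
\label{lem:first}
$\Sigma(s,s)=\sum_S\Pr[\cE(S,T)]=k^{2+o(1)}$.
\end{lemma}

\begin{lemma}[Overlaps]
\label{lem:overlap}
The following bounds hold.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\Sigma(a,b)\le k^{5+o(1)}\,\theta^{(a+1)(s-b)}$ for $0\le a\le s$ and $0\le b<s$.
\item $\Sigma(s-r,s)\le k^{2+o(1)}\,k^{r/2}$ for $1\le r\le s$.
\item $\Sigma(s-1,s-1)\le k^{3+o(1)}$.
\end{enumerate}
\end{lemma}

\begin{theorem}[Seeds can be repaired]
\label{thm:repair}
The number $Z$ of repairs with $S\subset I$ and $T\subset J$ satisfies $\E Z=k^{4+o(1)}$ and
$\operatorname{Var}Z\le k^{7+o(1)}$. In particular $\Pr[Z=0]\le k^{-1+o(1)}$.
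\end{theorem}

\begin{proof}
Let $\Sigma'(b,a)$ be the mirror image of $\Sigma(a,b)$. It sums over pairs $T,T'$ with
overlap $b$, for a fixed pair $S,S'$ with overlap $a$, and it obeys the same two lemmas. Since
$X$ and $Y$ are independent,
\[
\E Z=\Sigma(s,s)\,\Sigma'(s,s)=k^{4+o(1)},\qquad
\E Z^2=\sum_{a,b=0}^s\Sigma(a,b)\,\Sigma'(b,a).
\]
Whether $(S,T)$ is a repair depends only on the columns $T$ of $X$ and the rows $S$ of $Y$.
Pairs with $a=b=0$ are therefore independent and contribute at most $(\E Z)^2$. There are
$k^{o(1)}$ other terms, and we show that each is at most $k^{7+o(1)}$.

The term $a=b=s$ equals $\E Z$. The term $a=b=s-1$ is at most $k^{6+o(1)}$ by
Lemma~\ref{lem:overlap}(c). If $b=s$ and $a=s-r$ with $r\ge1$, apply part~(b) to $\Sigma$ and
part~(a) to $\Sigma'$. This bounds the term by $k^{7+o(1)}(k^{1/2}\theta^{s+1})^r$, and
$k^{1/2}\theta^{s+1}\le1$ by~\eqref{eq:scales}. The case $a=s$, $b<s$ is symmetric.

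In the remaining terms $a,b\le s-1$, and $(a,b)$ is neither $(0,0)$ nor $(s-1,s-1)$. Put
$\bar a=s-1-a$ and $\bar b=s-1-b$. Part~(a), applied twice, gives the bound
$k^{10+o(1)}\theta^\kappa$ with
\[
\kappa=(a+1)(\bar b+1)+(b+1)(\bar a+1)=2s+a\bar b+b\bar a .
\]
We claim that $a\bar b+b\bar a\ge s-1$. If $b,\bar b\ge1$, the sum is at least $a+\bar a=s-1$.
If $b=0$, then $a\ge1$ and $\bar b=s-1$. If $\bar b=0$, then $\bar a\ge1$ and $b=s-1$. Hence
$\kappa\ge3s-1$ and $\theta^\kappa\le k^{-3+o(1)}$, as required. The last assertion is
Chebyshev's inequality.
\end{proof}

\subsection{The budget}

\begin{theorem}[Optimal budget]
\label{thm:budget}
Algorithm~\ref{alg:main} always returns a certified exact equilibrium. On the random game it
reaches line~6 with probability at most $k^{-3+o(1)}$, and its expected number of queries is
\[
2n+O\Bigl(\frac{n^2}{k^2s^2}+k^2s\Bigr).
\]
With $k=\lfloor\sqrt n\,(\log\log n/\log n)^{3/4}\rfloor$ this is
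$2n+O\bigl(n\sqrt{\log\log n/\log n}\bigr)$, and $s\sim3\log n/\log\log n$.
\end{theorem}

\begin{proof}
Correctness was shown in Section~\ref{sec:alg}. Cells are seeds independently, each with
probability $\rho=((s/4-3)\,2k/n)^2=\Theta(k^2s^2/n^2)$. Call a seed \emph{bad} if lines 2--5,
started from it, would return nothing. This is a property of the game and does not depend on
the order of the scan.

Fix a cell and condition on its being a seed. All other cells keep their distribution. The
quantities in (R1), (R2) and (R3) are sums of independent variables in $[0,1]$. The first has
mean $4k(1-1/n)$, and the other two have means at most $2ks$ and $2k$. By Chernoff bounds the
seed is regular with probability $1-e^{-\Omega(k)}$. Now condition also on all $\xi_i$ and
$\eta_j$, which determine the sets $I_m$ and $J_m$. The three searches in line~5 depend on
disjoint columns of $X$ and disjoint rows of $Y$, so they are independent. By
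Theorem~\ref{thm:repair}, the seed is bad with probability at most $k^{-3+o(1)}$.

Let $u=\lceil3\rho^{-1}\log k\rceil$, which is at most $n^2$ for large $k$. If line~6 is
reached, then the first $u$ cells of the scan contain either no seed or a bad one. This has
probability at most $(1-\rho)^u+u\rho\,k^{-3+o(1)}\le k^{-3+o(1)}$.

Line~1 makes at most $1/\rho$ queries in expectation, line~2 at most $2n$, and line~4 at most
$24k^2s$ new ones. Line~6 adds at most $n^2k^{-3+o(1)}=o(1/\rho)$ in expectation. For the
stated $k$ we have $k^2=\Theta(n/s^{3/2})$, so both error terms are $O(n/\sqrt s)$.
\end{proof}

Theorem~\ref{thm:repair} does not involve the pool sizes. For an $n_D\times n_A$ game, scale
$\xi$ by $n_D/(2k)$ and $\eta$ by $n_A/(2k)$, and choose $k$ from $\min(n_D,n_A)$. The same
proof then gives $(1+o(1))(n_D+n_A)$ queries as both sizes grow.

The query-optimal choice of $k$ makes line~5 take $n^{O(\log n/\log\log n)}$ time. A smaller
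$k$ makes the whole computation sublinear in the size of the game.

\begin{corollary}[Sublinear time]
\label{cor:time}
With probability $1-o(1)$, a certified exact equilibrium of the random game can be found with
$O\bigl(n^2\exp(-\tfrac12\sqrt{\log n\log\log n})\bigr)$ queries, comparisons and arithmetic
operations.
\end{corollary}

\begin{proof}
Take $k=\lceil\exp(\tfrac14\sqrt{\log n\log\log n})\rceil$. By Markov's inequality, line~1 ends
within $n^2/k^2$ cells with probability $1-O(s^{-2})$. Lines 2--4 take $O(n)$ operations.
Line~5 takes $k^{2s+O(1)}=n^{3/2+o(1)}$, because
$2s\log k\sim12\log^2k/\log\log k\sim\tfrac32\log n$. Line~6 is reached with probability
$o(1)$.
\end{proof}

\begin{corollary}[Almost pure equilibria]
\label{cor:pure}
If $g(n)\to\infty$, then with probability $1-o(1)$ the random game has an exact equilibrium in
which each player gives one strategy probability at least $1-g(n)/n$.
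\end{corollary}

\begin{proof}
Let $k\to\infty$ so slowly that $k\le\sqrt n$ and $s^2k\le g(n)$. Apply
Theorem~\ref{thm:budget} and~\eqref{eq:mass}.
\end{proof}

\section{Lower Bounds}

Proposition~\ref{prop:cert} shows that the leading term of Theorem~\ref{thm:budget} is optimal.
We now show that the order of its support size is necessary as well, and that dropping the
certificate does not change the order of the cost. The bounds hold for adaptive randomised
algorithms. By fixing the random bits we may assume that the algorithm is deterministic.

We use a standard genericity fact. Almost surely every square block $X_{ST}$ is invertible, and
no row $i\notin S$ has $X_{iT}X_{ST}^{-1}\one=1$. The same holds for $Y^\top$. It follows that
the two supports $S,T$ of any equilibrium have equal size, and that the block $S\times T$
determines the equilibrium, with $q$ proportional to $w=X_{ST}^{-1}\one$.

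A \emph{cap} is a set $K_w=\{x\in[0,1]^d:\langle w,x\rangle\le1\}$ with $w\ge0$. For the vector
$w$ above, $K_w$ contains the rows of $X_{ST}$, and its volume is the probability that a fresh
row is a profitable deviation. Call a $d\times d$ block \emph{$v$-thin} if the rows of $X_{ST}$
lie in a common cap of volume at most $v$, and the columns of $Y_{ST}$ also lie in a common cap
of volume at most $v$. If a block is not $v$-thin, then for one of the players each fresh
strategy refutes it with probability greater than $v$. Thin blocks, on the other hand, are hard
to find.

\begin{lemma}[Finding a thin block]
\label{lem:thin}
Let $0<v<1$. Suppose an algorithm makes at most $Q$ queries, all inside a fixed $N\times N$
subgame. The probability that it queries a cell of some $v$-thin $d\times d$ block of that
subgame is at most
\[
\frac{Qd^2}{N^2}\Bigl(e^4Nv\Bigl(3+\frac{\log(1/v)}d\Bigr)\Bigr)^{2d}.
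\]
\end{lemma}

\subsection{The cost of small supports}

\begin{theorem}[Small supports are expensive]
\label{thm:small}
Let $n$ be large and let $h$ be an integer with $1\le h\le\log n$. An algorithm with $Q$ queries
returns an exact equilibrium of the random game with supports of size at most $h$ with
probability at most
\[
\frac2n+\frac{(Q+1)(50\log n)^{4h}}{n^2}.
\]
\end{theorem}

\begin{proof}
For $d\le h$ put $v_d=6d\log n/n$. Given the entries of a $d\times d$ block that is not
$v_d$-thin, the block supports an equilibrium with probability at most
$(1-v_d)^{n-d}\le n^{-3d}$. There are at most $n^{2d}$ such blocks. So, except with probability
$\sum_dn^{-d}\le2/n$, every equilibrium with supports of size $d\le h$ lies on a $v_d$-thin
block.

With one extra query, the algorithm touches the support block of its output. Apply
Lemma~\ref{lem:thin} with $N=n$. The base of the power is at most
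$24e^4\log^2n\le(37\log n)^2$. Summing over $d\le h$ gives at most
$(Q+1)n^{-2}h^3(37\log n)^{4h}$, and $h^3\le3^h\le(50/37)^{4h}$.
\end{proof}

So a budget of $n^{1+o(1)}$ forces supports of size at least
$(\tfrac14-o(1))\log n/\log\log n$. Algorithm~\ref{alg:main} meets this up to a constant factor.

\begin{corollary}[The price of coverage]
\label{cor:coverage}
For any fixed success probability in $(0,1)$, finding an exact equilibrium of the random game
and querying all $B^\ast$ of its deviation cells takes $\Theta(n\log n/\log\log n)$ queries.
\end{corollary}

\begin{proof}
Covering a repair found by Algorithm~\ref{alg:main} takes at most $2ns$ more queries, so
Theorem~\ref{thm:budget} and Markov's inequality give the upper bound. For the lower bound let
$h=\lfloor\tfrac15\log n/\log\log n\rfloor$ and $Q\le nh$. Supports of size $d$ have
$B^\ast=2nd-d^2\ge nd$, so the output must have $d\le h$. By Theorem~\ref{thm:small} the success
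probability is at most $n^{-1/5+o(1)}$.
\end{proof}

\subsection{Algorithms without a certificate}

\begin{theorem}[A linear budget is necessary]
\label{thm:linear}
Let $1\le N\le n$. An algorithm with fewer than $N$ queries returns an exact equilibrium of the
random game with probability at most
\[
\exp\Bigl(-\frac{n-N}{6e^4N}\Bigr)+O(N^{-1/3}).
\]
In particular, any fixed positive success probability requires $\Omega(n)$ queries.
\end{theorem}

\begin{proof}
If the output is pure, spend one more query on its cell. If the supports have unequal sizes,
the output is almost surely wrong. The same is true if they have size $d\ge2$ and some support
cell is unqueried, because indifference would prescribe the value of that cell. We may
therefore restrict attention to runs with at most $N$ queries that include the whole support
block.

Untouched rows and columns are exchangeable. Renaming them in the order in which they are first
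touched does not change the success probability, so we may also assume that all queries lie in
the leading $N\times N$ subgame. Put $v=1/(6e^4N)$. By Lemma~\ref{lem:thin}, the output block is
$v$-thin with probability at most
\[
\sum_{d\ge1}\frac{d^2}N\,4^{-d}\Bigl(1+\frac{\log(1/v)}{3d}\Bigr)^{2d}
\le\frac{v^{-2/3}}N\sum_{d\ge1}d^24^{-d}=O(N^{-1/3}).
\]
The $n-N$ rows and $n-N$ columns outside the subgame are independent of the run. An output
whose block is not $v$-thin survives them with probability at most $(1-v)^{n-N}$. For the last
claim take $N=\lceil cn\rceil$ with $c>0$ small.
\end{proof}

\subsection{Zero-sum games}

The independence of the two players' payoffs cannot simply be dropped from
Theorem~\ref{thm:budget}. Random zero-sum games have supports of linear size, as
Jonasson~\cite{jon} showed for Gaussian payoffs, and the argument carries over. Let $X$ be
uniform and $Y=1-X$. In the profile determined by a $d\times d$ block, one player has loss at
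least $1/2$. By symmetry, a fresh strategy of that player is profitable with probability at
least $1/2$. Since $\sum_{d\le n/20}\binom nd^22^{-(n-d)}\to0$, with high probability every
certificate contains at least $n^2/400$ cells. Measured in queries, random zero-sum games are
thus much harder than random general-sum games.

\section{Conclusion}

In a random general-sum game, finding and certifying an exact equilibrium costs asymptotically
as much as checking a single pure profile. Support size is a poor guide to this cost. Equilibria
with small supports are too rare to locate cheaply, while almost pure equilibria with somewhat
larger supports lie next to nearly every seed, and optimism certifies them with few extra cells.

The results assume exact evaluations and independent uniform payoffs. They are also asymptotic.
The proofs need extremely large $n$, and we make no claim about pools of practical size. Two
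questions remain open: whether a near-linear budget suffices for unbounded payoffs such as
Gaussian ones, and whether a linear budget can be achieved in polynomial time.

\appendix
\section{Appendix}

We first record the tools shared by Lemmas~\ref{lem:first} and~\ref{lem:overlap}, and then
prove the three lemmas.

\subsection{Tools}

We use two published results.
\begin{enumerate}[label=(F\arabic*),itemsep=1pt]
\item A non-constant linear functional of a uniform point in a convex body has a log-concave
density, and a log-concave density on $\R$ with variance $\sigma^2$ is at most $1/\sigma$
\cite[Section~5]{lv}.
\item A polytope of dimension $r\ge1$ with at most $k$ vertices has at most
$2k^{\lfloor r/2\rfloor}$ facets. This follows from the Upper Bound Theorem~\cite{mcm}.
\end{enumerate}
We also use Dirichlet's integral. For $t\ge0$, positive weights and integers $m,b\ge0$,
\begin{equation}
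\label{eq:dir}
\int_{\R_+^b}\bigl(t-\langle w,y\rangle\bigr)_+^m\,dy=\frac{m!\;t^{m+b}}{(m+b)!\,\prod_jw_j},
\end{equation}
where $z_+^0$ means $\one\{z\ge0\}$.

Give $W$ the measure $d\mu=\prod_{j\in T_0}dw_j/w_j$. Without the constraint on the product,
its mass would be $(\log2)(\log4)^s$. After normalising, the variables $\log(w_j/\lambda)$,
$j\in T$, would be independent and uniform on $[-\log2,\log2]$. Their sum has a symmetric
unimodal density on $[-s\log2,s\log2]$, so it lies in $[0,\log2]$ with probability at least
$1/(2s)$. Hence $\mu(W)=k^{o(1)}$.

The main tool is a change of variables from one column of the block to the weights. Choose a
\emph{pivot} column $c\in T$, and condition on the entries of $\Xi$ in all other columns. For
$w\in W$ and $i\in S_0$ let
\[
x_i(w)=\frac1{w_c}\Bigl(s-\sum_{j\in T_0\setminus\{c\}}w_j\Xi_{ij}\Bigr),
\]
the value of $X_{ic}$ that makes $\ell_i(w)=s$. Let $\Xi(w)$ be the block with $x(w)$ as its
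pivot column, and let $M=\Xi(w)\operatorname{diag}(w)$. The Jacobian matrix of $w\mapsto x(w)$
is $-\Xi(w)/w_c$. The map is injective on the set where $\Xi(w)$ is invertible, because there
$w=s\,\Xi(w)^{-1}\one$. The pivot column is uniform on $[0,1]^{S_0}$. Therefore, for every
measurable $g\ge0$, the conditional expectation of $g(w)\one_{\cB(S,T)}$ is
\begin{equation}
\label{eq:cov}
\int_Wg(w)\,|\det M|\prod_{i\in S_0}\frac{\chi_i(w)}{w_c}\;d\mu(w),
\end{equation}
where $\chi_i(w)$ indicates that $0\le x_i(w)\le1$ and that row $i$ of $\Xi(w)$
satisfies~\eqref{eq:norm}.

Suppose that all $\chi_i(w)=1$. Row $0$ of $M$ is then non-negative with sum $s$, and every
other row has $M_{i0}\le4$. Hadamard's inequality and~\eqref{eq:scales} give
\begin{equation}
\label{eq:had}
|\det M|\le s\,(8s+16)^{s/2}=k^{3+o(1)} .
\end{equation}
We write $t_i=s-w_0\xi_i$. For $w\in W$ we have $s-4\le t_i\le s$ when $i\in S$, and
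$s/2\le t_0\le s$.

\subsection{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:first}]
We show that $\Pr[\cE(S,T)]=\phi^{s+1}k^{3+o(1)}$ for every $S$. This suffices, because
$1\le\binom ks\phi^s\le e^s$ and $\phi=k^{-1+o(1)}$.

We begin with the rows outside $S_0$. They are independent of the block and of each other, so
we apply~\eqref{eq:cov} with $g(w)=\prod_{i\notin S_0}\Pr[\ell_i(w)>s]$. By~\eqref{eq:dir},
for $w\in W$,
\[
\Pr[\ell_i(w)\le s]\le\frac{(s-\xi_i)_+^s}{s!\,\lambda^s}\le\phi\,e^{-\xi_i}.
\]
Since $\phi\le1/2$, condition (R3) gives $1\ge g(w)\ge\exp(-2\phi\cdot4k)=e^{-8s}$.

Next we average~\eqref{eq:cov} over the non-pivot entries of the block. Fix $w$, and use the
coordinates $M_{ij}=w_jX_{ij}$, $j\in T$, in row $i$. The measure
$w_c^{-1}\one\{x_i(w)\ge0\}\prod_{j\in T\setminus\{c\}}dX_{ij}$ on $\R_+^{s-1}$ becomes a
multiple of the uniform distribution on the simplex
$\{M_{ij}\ge0,\ \sum_{j\in T}M_{ij}=t_i\}$. By~\eqref{eq:dir} its total mass is
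\begin{equation}
\label{eq:f}
f_i=\frac{t_i^{s-1}}{(s-1)!\prod_{j\in T}w_j},\qquad\text{so that}\qquad
\frac\phi2\Bigl(\frac{t_i}s\Bigr)^{s-1}\le f_i\le\phi .
\end{equation}
The bounds on $t_i$ give $\prod_{i\in S_0}f_i=\phi^{s+1}e^{-O(s)}$. The remaining constraints,
that the losses are at most one and that~\eqref{eq:norm} holds, form the event
\[
G_i=\Bigl\{M_{ij}\le w_j\text{ for all }j\in T,\quad\sum_{j\in T}M_{ij}^2\le8s\Bigr\}.
\]
Thus
\[
\Pr[\cE(S,T)]=\int_Wg(w)\prod_{i\in S_0}f_i\;\cdot\;
\E\Bigl[|\det M|\prod_{i\in S_0}\one_{G_i}\Bigr]\,d\mu(w),
\]
where now the rows $M_i$ are independent, $M_{i0}=w_0\xi_i$, and the rest of row $i$ is uniform
on its simplex. By~\eqref{eq:had} the expectation is at most $k^{3+o(1)}$. It remains to show
that it is at least $k^{3-o(1)}$.

We need two facts about a single row. First,
$\Pr[M_{ij}>\lambda/2]=(1-\lambda/(2t_i))_+^{s-1}\le e^{-\lambda/4}$, and
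$\E\sum_{j\in T}M_{ij}^2=2t_i^2/(s+1)\le2s$. By Markov's inequality and~\eqref{eq:scales},
\[
\Pr[G_i]\ge\tfrac34-se^{-\lambda/4}\ge\tfrac23
\]
for large $k$. Second, let $H=\{z\in\R^{T_0}:z_0=0,\ \sum_{j\in T}z_j=0\}$, which has dimension
$s-1$. For $i\in S$ and a unit vector $e\in H$, the variable $\langle M_i,e\rangle$ has variance
$t_i^2/(s(s+1))\ge1/4$. By (F1) its density is at most $2$, so it lies within $1/12$ of a given
number $\gamma$ with probability at most $1/3$. Consequently
\begin{equation}
\label{eq:anti}
\E\bigl[\one_{G_i}\,|\langle M_i,e\rangle-\gamma|\bigr]
\ge\tfrac1{12}\bigl(\tfrac23-\tfrac13\bigr)=\tfrac1{36}
\qquad\text{for every }\gamma\in\R .
\end{equation}

Finally we expose the rows one at a time. Label $S=\{1,\dots,s\}$. In an orthonormal basis of
$H^\perp$, the projection of $M_i$ is the non-random vector $(w_0\xi_i,\,t_i/\sqrt s)$. The
projections of rows $0$ and $1$ have determinant $w_0(\xi_0-\xi_1)\sqrt s\ge1$, because
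$\xi_0\ge3$ and $\xi_1\le2$. From each row $i\ge2$ subtract the non-random linear combination of
$M_0$ and $M_1$ that cancels its projection, and call the result $z_i\in H$. The matrix is now
block triangular, so
\[
|\det M|\ge\prod_{i=2}^s\delta_i,\qquad
\delta_i=\operatorname{dist}\bigl(z_i,\operatorname{span}(z_2,\dots,z_{i-1})\bigr).
\]
Given the rows before row $i$, choose $m=s+1-i$ orthonormal vectors $e_1,\dots,e_m\in H$
orthogonal to $z_2,\dots,z_{i-1}$. By Cauchy--Schwarz,
$\delta_i\ge m^{-1/2}\sum_l|\langle z_i,e_l\rangle|$. Each $\langle z_i,e_l\rangle$ is
$\langle M_i,e_l\rangle$ minus a number determined by the earlier rows. By~\eqref{eq:anti}, the
conditional expectation of $\one_{G_i}\delta_i$ is at least $\sqrt m/36$. Taking these
expectations for $i=s,s-1,\dots,2$ in turn gives
\[
\E\Bigl[|\det M|\prod_{i\in S_0}\one_{G_i}\Bigr]
\ge\bigl(\tfrac23\bigr)^2\,36^{-(s-1)}\sqrt{(s-1)!}=k^{3-o(1)} .\qedhere
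\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:overlap}]
For (a), let $r=s-b\ge1$, and choose pivots $c\in T\setminus T'$ and $c'\in T'\setminus T$.
Condition on all columns of $X$ except these two. Then $\cB(S,T)$ depends only on column $c$,
and $\cB(S',T')$ only on column $c'$, so the two events are conditionally independent.
Apply~\eqref{eq:cov} and~\eqref{eq:had} to each, and then average. This gives
\[
\Pr[\cB(S,T)\cap\cB(S',T')]\le k^{6+o(1)}\sup_{w,w'}\;
\E\Bigl[\prod_{i\in S_0}\frac{\one\{x_i(w)\ge0\}}{w_c}
\prod_{i\in S_0'}\frac{\one\{x_i'(w')\ge0\}}{w'_{c'}}\Bigr],
\]
where $w$ and $w'$ range over the sets $W$ belonging to $T$ and $T'$. The expectation factorises
over rows. Each of the $2(s-a)$ rows that lie in only one block contributes at most $\phi$,
by~\eqref{eq:f}.

There are $a+1$ shared rows, counting row $0$. In a shared row $i$, fix the entries $y$ in the
columns $T\cap T'$, and integrate over the $r-1$ non-pivot entries in $T\setminus T'$.
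By~\eqref{eq:dir} the first factor becomes at most
\[
u(y)=\frac{\bigl(t_i-\sum_{j\in T\cap T'}w_jy_j\bigr)_+^{r-1}}
{(r-1)!\prod_{j\in T\setminus T'}w_j}.
\]
The second factor gives a function $u'(y)$ of the same form. Using~\eqref{eq:dir} again,
\[
\int_{\R_+^b}u^2\,dy=\binom{2r-2}{r-1}\frac{t_i^{\,s+r-2}}{(s+r-2)!}\cdot
\frac1{\prod_{j\in T}w_j\prod_{j\in T\setminus T'}w_j}
\le4^r\,\frac{s^s}{s!}\,\lambda^{-s}\Bigl(\frac2\lambda\Bigr)^r=\phi\,\theta^r .
\]
Here we used $t_i\le s$ and the fact that $s^m/m!\le s^s/s!$ for every $m$. The same bound holds
for $u'$, so by Cauchy--Schwarz the row contributes at most $\int uu'\le\phi\,\theta^r$. There
are at most $\binom ks\binom sa\binom k{s-a}$ pairs $S,S'$, so
\[
\Sigma(a,b)\le k^{6+o(1)}\cdot\binom ks\phi^s\cdot\binom sa\cdot\binom k{s-a}\phi^{s-a}
\cdot\phi\,\theta^{(a+1)r}.
\]
Since $\binom km\phi^m\le s^m/m!\le e^s$, $\binom sa\le2^s$ and $\phi=k^{-1+o(1)}$, this
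proves~(a).

For (b) we have $T=T'$. Let $P\subset\R^{s+1}$ be the convex hull of the $k+1$ points
$(\xi_i,(X_{ij})_{j\in T})$ with $i\in I\cup\{0\}$. Suppose that $\cE(S,T)$ holds. The points of
$S_0$ are linearly independent and lie on the hyperplane $\langle w,\cdot\rangle=s$, and all the
other points lie strictly on one side of it. So $P$ has dimension $s+1$, and $S_0$ spans a facet
that is a simplex.

If $\cE(S',T)$ also holds and $|S\cap S'|=s-r$, then $S_0'$ spans a facet containing the face
$F$ spanned by $S_0\cap S_0'$. Distinct sets $S'$ give distinct facets. Given $S$, there are at
most $2^s$ choices of $F$, each of dimension $s-r$. The facets containing $F$ correspond to the
facets of the face figure $P/F$, which has dimension $r$ and at most $k$ vertices. By (F2), at
most $2^{s+1}k^{r/2}$ sets $S'$ can occur together with $S$. Hence
$\Sigma(s-r,s)\le2^{s+1}k^{r/2}\,\Sigma(s,s)$, and Lemma~\ref{lem:first} gives~(b).

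For (c), each $S$ has at most $sk$ sets $S'$ with $|S\cap S'|=s-1$. Dropping the event
$\cE(S',T')$ gives $\Sigma(s-1,s-1)\le sk\,\Sigma(s,s)=k^{3+o(1)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:thin}]
Write $L=\log(1/v)$. We first cover all caps of volume at most $v$ by a small fixed family. Let
$K_w$ be such a cap. Scaling $w$ down enlarges it, so we may assume that its volume is exactly
$v$. For $x$ uniform on the cube, Markov's inequality gives
\[
v\le e^d\prod_j\E e^{-dw_jx_j}\le e^d\prod_j\frac2{1+dw_j}.
\]
So the numbers $u_j=\log(1+dw_j)$ have sum at most $L+2d$. Round each down to a multiple $u_j'$
of $1/d$, and define $w'$ by $u_j'=\log(1+dw_j')$. The vector $du'$ has non-negative integer
entries with sum at most $d(L+2d)$, so the number of possible $w'$ is at most
\[
\binom{\lfloor d(L+2d)\rfloor+d}{d}\le\bigl(e(L+3d)\bigr)^d .
\]
Since $w'\le w$, we have $K_w\subset K_{w'}$. Also $w_j\le e^{1/d}w_j'+(e^{1/d}-1)/d$, so every
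$x\in K_{w'}$ has $\langle w,x\rangle\le2e^{1/d}-1\le e^{2/d}$. Thus
$e^{-2/d}K_{w'}\subset K_w$, and $K_{w'}$ has volume at most $e^2v$.

By a union bound over the vectors $w'$ that arise, $d$ independent uniform points lie in a
common cap of volume at most $v$ with probability at most $\pi=(e^3v(L+3d))^d$. As $X$ and $Y$
are independent, a fixed block is $v$-thin with probability at most $\pi^2$.

Whether the algorithm ever queries a cell of a fixed block is determined by the entries outside
that block, since it sees nothing else before the first such query. This event is therefore
independent of whether the block is thin. Each cell lies in $\binom{N-1}{d-1}^2$ blocks, so the
expected number of thin blocks touched is at most $Q\binom{N-1}{d-1}^2\pi^2$. The lemma follows
from $\binom{N-1}{d-1}\le\frac dN(eN/d)^d$.
\end{proof}

\end{document}
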